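# A randomized large-update interior-point method with $O(N^{0.4999})$ Newton solves per update for linear optimization and second-order cones of bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider second-order cone optimization (SOCO) over a product of $N$ cones of bounded dimension, which includes linear optimization in $N$ variables. We formulate a randomized large-update primal-dual interior-point method. Started in a wide neighborhood of the central path at $\mu=1$, it reaches duality gap $\epsilon$ after solving $O(N^{0.4999}\log\frac N\epsilon)$ Newton systems in expectation. Each system has a block-diagonal scaling and a single right-hand side, and the constraint matrix is accessed in no other way. To our knowledge this is the first bound with an exponent below $1/2$ for arbitrary constraint matrices, even in the linear case. The result assumes exact arithmetic and does not count auxiliary convex computations, so it is not a bound on running time.

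## 1. Introduction

The complexity of an interior-point method (IPM) is usually expressed by the number of Newton systems it solves. Small-update methods need $O(\sqrt N\log\frac N\epsilon)$ of them, both for linear optimization (LO) in $N$ variables [17] and for SOCO with $N$ cones [12, 15]. Large-update methods divide the barrier parameter by a constant, and their classical bound is worse by a factor $\sqrt N$.

Much work has gone into removing that factor. Peng, Roos and Terlaky [16] reduced it to $\log N$ with self-regular functions, and Bai, El Ghami and Roos [2] gave a general scheme for kernel functions. For SOCO, Choi and Lee [3], whose paper is our starting point, obtained $O(q\sqrt N(\log N)^{(q+1)/q}\log\frac N\epsilon)$ for $q\ge1$ from an exponential kernel. Ai and Zhang [1] reached the small-update bound in a wide neighborhood for monotone linear complementarity problems.

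All these bounds contain $\sqrt N$. This factor is nearly tight for certain path-following methods [4, 13], and Mut and Terlaky [13] record as open whether any IPM does better. Smaller exponents are known for special structures, such as unit-capacity flows [11] and M-matrices [20]. Lee and Sidford [10] replace $\sqrt N$ by $\widetilde O(\sqrt{\operatorname{rank}A})$ in LO, which gives no gain when the rank is proportional to $N$. Jiang, Kyng and Zöcklein [8] need only logarithmically many iterations, but each forms a full projection matrix, which amounts to $N$ right-hand sides.

The aim of this paper is to pass below the exponent $1/2$ without any structural assumption on $A$. For cones of bounded dimension and a starting point in the neighborhood (1.1), Theorem 3.6 gives a randomized large-update method whose expected number of Newton systems is
$$O\Big(N^{\frac12-\frac1{10000}}\log\frac N\epsilon\Big).$$

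Now we recall the problem. Let $K=K^1\times\dots\times K^N\subset\mathbb R^n$, where
$$K^j=\{x^j\in\mathbb R^{n_j}:x^j_1\ge\|x^j_{2:n_j}\|\},\qquad 1\le n_j\le d,$$
and $d$ is fixed. LO is the case $d=1$. The primal and dual problems are
$$\min\{c^Tx:Ax=b,\ x\succeq0\},\qquad \max\{b^Ty:A^Ty+s=c,\ s\succeq0\},$$
where $\succeq$ is the order of $K$ and $A$ has full row rank. Write $K_+$ for the interior of $K$, $e$ for the Jordan identity (so $e^Te=N$), and $x^{-1}$ for the Jordan inverse. We use three standard facts [5, 15].

- Inversion is convex and order-reversing on $K_+$.
- For $w\in K_+$, the quadratic representation $P_w$ of $w^{1/2}$ is a block-diagonal, symmetric, positive definite automorphism of $K$. It satisfies $P_we=w$ and $(P_wx)^{-1}=P_w^{-1}x^{-1}$.
- For $x,s\in K_+$ there is $w\in K_+$ with $P_w^{-1}x=P_ws$. This is the Nesterov–Todd (NT) scaling.

Our wide neighborhood of the central path is
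$$\mathcal N(\mu)=\{(x,s)\text{ strictly feasible}:\ s\succeq\mu x^{-1},\ x^Ts\le2N\mu\}.\tag{1.1}$$
It contains the $\mu$-center. A *Newton solve* returns the solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \Delta x+D\Delta s=r\tag{1.2}$$
for one vector $r$ and one symmetric positive definite $D=\operatorname{diag}(D_1,\dots,D_N)$. For LO, $D$ is diagonal. For SOCO, we do not require it to be an NT scaling.

The algorithm sees $A$ only through (1.2). Its other work consists of matrix computations and convex programs built from earlier answers. We assume that these are done exactly and do not count them, although they are at least as large as the original problem. Unlike the bound of [3], ours does not cover cones of unbounded dimension. We have not optimized the exponent.

The method collects Newton directions until a linear combination of them reaches the next neighborhood. As long as none does, there is a convex set of dual *witnesses*, and we measure progress by the minimum of a kernel-based function over this set. A witness can move far at small cost only in blocks where it is already large, or in a few new blocks. There are about $\sqrt N$ old blocks, and a good scaling for them costs about $N^{1/4}$ solves. The new blocks are predicted by random sketches, which we can afford only once per update. The main difficulty is the interaction between old and new blocks, and Section 3.1 is designed to control it.

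Several ingredients come from earlier work:

- An $\ell_1$ bound for long steps is combined with a mirror map in [8].
- Lemma 2.3 uses target following [7].
- The descent in Section 3.1 is an energy argument in the style of [6], and the norm estimates there follow [18].
- Section 3.2 resembles the prox-method [14], with prediction errors charged to a Frobenius norm as in [9].
- The dyadic decompositions are those of Rademacher and Menshov.

## 2. Proximity functions and search directions

We assume that $N$ is large in terms of $d$. The symbol $\lesssim$ hides constants depending on $d$ and fixed powers of $\log N$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Put
$$\eta=N^{-1/3300},\qquad \beta=\eta^{-1/3}\sqrt N,\qquad \tau=\eta^{30},\qquad\sigma=\eta^{80},\qquad\Lambda=\eta^{-475},$$
$$\ell=\eta^{-4},\qquad m=\eta^{150}\sqrt N,\qquad B=\eta^{-17}m,\qquad\kappa=\eta^{-65}B,\qquad\zeta=\eta^{-340}\sqrt N,$$
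with the second line rounded up to integers. Note that $N^{1/4}=\eta^{-825}$.

Fix a pair in $\mathcal N(2\mu)$. After NT scaling and division by $\sqrt\mu$, both of its members equal a vector $v$ with $v\succeq\sqrt2e$ and $\|v\|^2\le4N$. Let $L$ be the scaled null space of $A$. To reach $\mathcal N(\mu)$ we must find
$$x\in(v+L)\cap K_+,\qquad s\in v+L^\perp,\qquad s\succeq x^{-1},\qquad x^Ts\le2N.\tag{2.1}$$

We work with pairs $p=(x,s)\in\mathbb R^{2n}$, and put $p^*=(s,x)$ and $\bar v=(v,v)$. *Block* $j$ of $p$ is $p^j=(x^j,s^j)$, and its *height* is $|p|_j=1+\|p^j\|_\infty$. For a set $S$ of blocks, $1_S$ is the coordinate projection onto them.

Let $\mathcal L=L\times L^\perp$, so that $\mathcal L^*=\mathcal L^\perp$, and let $Q$ be the orthogonal projection onto $\mathcal L^\perp$. Each Newton solve yields scaled directions $d_x\in L$ and $d_s\in L^\perp$. Let $V\subset\mathcal L^\perp$ be the span of all vectors $(d_s,0)$ and $(0,d_x)$ found so far. Computing a product $Qz$ takes two solves and puts $Qz$ into $V$.

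The set $\mathcal H=\{(x,s):x\in K_+,\ s\succeq x^{-1}\}$ is closed, convex and invariant under $*$. Put $\chi(p)=\inf\{p^Tp':p'\in\mathcal H\}$. The set of *witnesses* is
$$\mathcal C=\{p\in K\times K:\ p-\bar v\perp V,\ \ \chi(p)-\bar v^Tp+\|v\|^2\ge2N\}.$$
It is closed and convex, and it shrinks as $V$ grows.

**Lemma 2.1.** (i) *If $\mathcal C=\emptyset$, then $\bar v+V^*$ contains a solution of* (2.1).

(ii) *Every witness satisfies $(p-\bar v)^T(p-\bar v)^*\ge2N$, $\bar v^Tp\le7N$ and $\|p\|_1\lesssim N$.*

*Proof.* (i) Minimize $\bar v^Tp'-\|v\|^2$ over $p'\in\mathcal H\cap(\bar v+V)$. This objective is the duality gap of $p'^*$. The Lagrangian dual function at a multiplier $p-\bar v\perp V$ is $\chi(p)-\bar v^Tp+\|v\|^2$, which is $-\infty$ unless $p\in K\times K$. The objective has compact level sets on $\mathcal H$, so strong duality holds and a finite minimum is attained. If $\mathcal C=\emptyset$, the minimum is at most $2N$.

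(ii) Let $p=(x,s)$ be interior, with NT point $w$ and $v'=P_ws$. Taking $p'=(w^{-1},w)$ gives $\chi(p)\le2e^Tv'\le N+x^Ts$. This extends to boundary points because $\chi$ is monotone. The first claim now follows from
$$x^Ts=\bar v^Tp-\|v\|^2+\tfrac12(p-\bar v)^T(p-\bar v)^*.$$
Taking $p'=(e,e)$ gives $\chi(p)\le\bar v^Tp/\sqrt2$. Hence $(1-1/\sqrt2)\bar v^Tp\le2N$, which implies the other two claims. ∎

We use the kernel function
$$\psi(t)=(1+|t|)\log(1+|t|)-|t|,\qquad\psi''(t)=\frac1{1+|t|},$$
and the proximity function
$$\Phi(p)=\sum_{i=1}^{2n}\psi(p_i)+\sigma^{-4}\sum_{f\in\mathcal F}\psi(f^Tp).$$
Here $\mathcal F$ is a growing list of unit vectors, each supported in one block. The *center* is the minimizer of $\Phi$ on $\mathcal C$, and $\varphi$ is the minimum value. Since $\psi\ge0$, the value $\varphi$ never decreases.

**Lemma 2.2.** *Let $\hat p$ be the center, $p\in\mathcal C$ and $z=p-\hat p$. Then*
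$$\sum_j\frac{\|z^j\|^2+\sigma^{-4}\sum_{f\in\mathcal F\text{ in block }j}(f^Tz)^2}{\max(|p|_j,|\hat p|_j)}+\sum_j\Big(\sqrt{|p|_j}-\sqrt{|\hat p|_j}\Big)^2\lesssim\Phi(p)-\Phi(\hat p).\tag{2.2}$$
*If $\hat p_0,\dots,\hat p_k$ are centers at successive times, with values $\varphi_0,\dots,\varphi_k$ and $k\le N$, then*
$$\sum_j\max_t\Big(\sqrt{|\hat p_t|_j}-\sqrt{|\hat p_0|_j}\Big)^2\lesssim\varphi_k-\varphi_0.\tag{2.3}$$

*Proof.* The first sum in (2.2) is bounded by Taylor's formula, since $\nabla\Phi(\hat p)^Tz\ge0$. The second sum is at most the first, term by term.

For two centers $\hat p_a,\hat p_b$ with $a<b$, the second sum is therefore $\lesssim\varphi_b-\varphi_a$. Split $(0,t]$ into dyadic intervals of distinct lengths and apply the Cauchy–Schwarz inequality. For each length, the sum over all intervals telescopes. This gives (2.3). ∎

The next lemma finds, on a small set of blocks, directions in which all witnesses are small.

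**Lemma 2.3.** *Let $T$ be a set of at most $2\zeta$ blocks. A deterministic procedure, depending only on $T$ and the scaled problem, uses $O(\Lambda\sqrt\zeta)$ Newton solves and finds a set $\mathcal F_T$ with the following properties.*

- *Each member has the form $(g,0)$ or $(0,g)$ and is supported in one block.*
- *$\mathcal F_T\cup\mathcal F_T^*$ is an orthonormal basis of the range of $1_T$.*
- *From then on, every witness satisfies $\sum_{f\in\mathcal F_T}|f^Tp|\lesssim N/\Lambda$.*

*Proof.* Assume $T\neq\emptyset$. For a strictly feasible pair, let $\lambda_j$ be the largest number with $s^j\succeq\lambda_j^2(x^j)^{-1}$. It is the least eigenvalue of block $j$ of the NT-scaled vector $v'$. Given targets $t_j\ge1$, put $\delta_j=\max(t_j-\lambda_j,0)$.

Start at $\bar v$ with all $t_j=1$, so that $\delta=0$. Suppose $\|\delta\|\le1/8$. Raise the targets in $T$ by $1/(8\sqrt{|T|})$, after which $\|\delta\|\le1/4$. Take the full NT-scaled step with $(d_x+d_s)^j=2\delta_je^j$. The vector $h=(d_x-d_s)/2$ has norm $\|\delta\|$, and the eigenvalues of $h^j$ have absolute value at most $\sqrt2\|h^j\|<1$. The new pair satisfies $x_+^j\succeq t_je^j+h^j$ and
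$$s_+^j\succeq t_je^j-h^j\succeq(t_j^2-2\|h^j\|^2)(t_je^j+h^j)^{-1}\succeq(t_j^2-2\|h^j\|^2)(x_+^j)^{-1}.$$
So it is strictly feasible, and its new $\delta_j$ is at most $2\|h^j\|^2$. This restores $\|\delta\|\le1/8$. The new gap is $\|v'\|^2+v'^T(d_x+d_s)\le(\|v'\|+1/4)^2$.

After $\lceil8\Lambda\sqrt{|T|}\rceil\le4\sqrt N$ steps we have a pair $\tilde p=(\tilde x,\tilde s)\in\bar v+V^*$ with gap at most $9N$ and with $\lambda_j\ge\Lambda$ on $T$. Every witness $p=(x,s)$ then satisfies
$$x^T\tilde s+s^T\tilde x=\bar v^Tp+\bar v^T(\tilde p-\bar v)\le16N.$$

For $j\in T$ let $P$ be block $j$ of $P_{\tilde x}$. Since $\|y\|\le\sqrt2y_1$ on $K^j$,
$$\|Ps^j\|\le\sqrt2(\tilde x^j)^Ts^j,\qquad\Lambda^2\|P^{-1}x^j\|\le\sqrt2(\tilde s^j)^Tx^j.$$
For each $g$ in an orthonormal eigenbasis of $P$, put $(0,g)$ into $\mathcal F_T$ if its eigenvalue is at least $\Lambda$, and $(g,0)$ otherwise. The required sum is at most $16\sqrt2\,dN/\Lambda$. ∎

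We call the members of $\mathcal F_T$ *blocked* and those of $\mathcal F_T^*$ *free*.

We need two general tools. A sequence $(y_t)_{t\le m}$ has *Bessel bound* $b$ if $\sum_t(y_t^Tz)^2\le b^2\|z\|^2$ for all $z$. An orthonormal sequence has Bessel bound 1. For every matrix $X$, a sequence with Bessel bound $b$ satisfies
$$\sum_t\|Xy_t\|^2\le b^2\|X\|_F^2.\tag{2.4}$$

**Lemma 2.4.** *Let $(y_t)$ have Bessel bound $b$, and let $P_1\preceq\dots\preceq P_m$ be orthogonal projections.*

(i) *The sequence $(P_ty_t)$ has Bessel bound $\lesssim b$.*

(ii) *Let $U$ have $r$ columns, and suppose that all eigenvalues of the matrices $\Xi_t=U^T(I-P_t)U$ lie in $[N^{-2},N^2]$. Let $P'_t$ project onto the range of $(I-P_t)U$. Then $\sum_t\|P'_ty_t\|^2\lesssim b^2r$.*

*Proof.* Put $P_0=0$. For a dyadic interval $J=(a,a']$ put $\pi_J=P_{a'}-P_a$.

(i) Each $P_t$ is a sum of projections $\pi_J$, at most one for each length. For a fixed length,
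$$\sum_J\sum_t(y_t^T\pi_Jz)^2\le b^2\sum_J\|\pi_Jz\|^2\le b^2\|z\|^2.$$
Sum over the $O(\log m)$ lengths by the triangle inequality.

(ii) We have $\|P_t'y\|=\|\Xi_t^{-1/2}U^T(I-P_t)y\|$. Write $I-P_t$ as $I-P_m$ plus $O(\log m)$ projections $\pi_J$ with $a\ge t$. For these, $\Xi_t\succeq\Xi_a$. By (2.4),
$$\sum_t\|\Xi_a^{-1/2}U^T\pi_Jy_t\|^2\le b^2\operatorname{tr}\big(I-\Xi_a^{-1}\Xi_{a'}\big)\le b^2\log\frac{\det\Xi_a}{\det\Xi_{a'}}.$$
For each length these bounds telescope to at most $4b^2r\log N$. The term $I-P_m$ contributes at most $b^2r$. ∎

Let $\|y\|_{(B)}$ be the Euclidean norm of the $B$ entries of $y$ that are largest in absolute value. For a matrix $X$ with columns $X_i$ define the norm
$$\|X\|_\diamond=\max_{|I|\le B}\Big(\frac1B\sum_{i\in I}\|X_i\|_{(B)}^2\Big)^{1/2}.$$
Every $B\times B$ submatrix has squared Frobenius norm at most $B\|X\|_\diamond^2$. A *sketch* is a $2n\times\kappa$ matrix with independent normal entries of mean 0 and variance $1/\kappa$. The very small failure probability in the next lemma will allow us to reuse sketches adaptively.

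**Lemma 2.5.** *Let $X,X'$ be fixed matrices with $2n$ rows, $O(N)$ columns and norm at most 2. Let $G$ be a sketch and $t=\eta^{-345}\sqrt N$. With probability at least $1-e^{-t/2}$,*
$$\|X^T(GG^T-I)X'\|_\diamond\le\eta^2\tau.$$

*Proof.* Call $G_0$ good if the form $G_0G_0^T-I$ has norm at most $\gamma$ on every subspace spanned by at most $2B$ columns of $X$ and $X'$. By the standard singular value bound for Gaussian matrices [19, Theorem 4.6.1] and a union bound, good matrices have probability at least $1/2$ for some $\gamma\lesssim\sqrt{B/\kappa}\lesssim\eta^{32.5}$.

By Gaussian isoperimetry, with probability at least $1-e^{-t/2}$ we can write $G=G_0+\Delta$, with $G_0$ good and $\|\Delta\|_F\le\rho:=\sqrt{t/\kappa}$. Note that $GG^T=G_0G_0^T+\Delta G_0^T+G\Delta^T$. For a unit vector $c$ with at most $B$ nonzero entries,
$$|(Xc)^T(GG^T-I)X'_i|\le4\gamma+2\|\Delta G_0^TX'_i\|+(3+2\rho)\|\Delta^TX'_i\|.$$
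Any $B$ columns of $G_0^TX'$ form a matrix of norm at most 3. Summing squares over $B$ indices $i$ therefore bounds the $\diamond$-norm by
$$O\big(\gamma+(1+\rho^2)/\sqrt B\big)\lesssim\eta^{32.5}+\eta^{345}.$$
This is at most $\eta^{32}=\eta^2\tau$ for large $N$. ∎

## 3. Algorithm and its complexity analysis

An outer iteration halves $\mu$. An inner iteration consists of a preparation and $m$ rounds. It enlarges $V$ but does not move the iterate.

```
Randomized Primal-Dual Algorithm for SOCO
Inputs: an accuracy ε > 0 and a pair (x,s) in 𝒩(1).
begin
  μ := 1;
  while 2Nμ > ε do
    μ := μ/2; scale as in Section 2; V := {0}; ℱ := ∅;
    draw ⌈η^(-65)⌉ independent sketches G_i and compute each QG_i;
    repeat, stopping as soon as 𝒞 is empty,
      the preparation of Section 3.1;
      the m rounds of Section 3.2;
    move to the pair given by Lemma 2.1(i) and undo the scaling;
end
```

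An outer iteration is restarted, with the same $\mu$ and new random choices, if a step cannot be carried out or if it is about to exceed $N^{0.4999}$ solves.

### 3.1. Preparation of an inner iteration

Let $\hat p_0$ be the current center, and put $S=\{j:|\hat p_0|_j>\eta^{16}\beta\}$. By Lemma 2.1, $|S|\lesssim\eta^{-16+1/3}\sqrt N$. Put $T_0=\emptyset$ and $T_1=S$. For $k=1,\dots,\ell$ perform the following *stage*.

**(a)** Apply Lemma 2.3 to $T_k\setminus T_{k-1}$ and append the blocked vectors to $\mathcal F$. Let $\Pi_k$ project onto the span of the free vectors of stages $1,\dots,k$.

**(b)** Start with the $2n\times2n$ matrix $\Gamma=0$. In pass $i=1,2,\dots$ put
$$Y=I-\Gamma,\qquad Z=[\,\Pi_k,\ \eta^2\Gamma\,],\qquad C=Z^T(QY-\eta^4\Gamma).$$
Replacing the unknown $QY$ by the known $\widetilde M=G_i(QG_i)^TY$ gives an estimate $\widetilde C$ of $C$. Call column $h$ *defective* if $\|\widetilde C_h\|_{(B)}\ge2\tau$.

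If at most $\zeta$ columns are defective, stop, and denote the current matrices by $\Gamma_k,Y_k,C_k,\widetilde M_k$. Otherwise, for each defective $h$, choose a unit vector $c_h$ with at most $B$ nonzero entries and $c_h^T\widetilde C_h\ge2\tau$, and add $\frac\tau4Zc_h$ to column $h$ of $\Gamma$. Then replace by zero every singular value of $\Gamma$ above $\eta^{-2}$, and begin the next pass.

**(c)** Apply $Q$ to $O(\log N)$ new Gaussian vectors supported on $S$. By the Johnson–Lindenstrauss lemma, this estimates all column norms of $1_SQY_k$ within a factor 2, with probability at least $1-N^{-1}$. Obtain $T_{k+1}$ from $T_k$ by adding each block that contains a defective column or a column whose estimate exceeds $\sigma^2$.

**(d)** Put $M_k=QY_k1_{T_{k+1}^c}$. Find a matrix of norm at most $2\eta^{-2}$ within $\diamond$-distance $\tau$ of $\widetilde M_k1_{T_{k+1}^c}$. Set its rows in $S$ to zero and call the result $\widehat M_k$. Put $E_k=M_k-\widehat M_k$.

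The point of this construction is that the sets $T_k$ grow only linearly in $k$.

**Lemma 3.1.** *With probability at least $1/2$, each of the first $\eta^{-150}$ preparations of an outer iteration can be completed, and for all $k$:*

1. $|T_{k+1}\setminus T_k|\le2\zeta$;
2. $\|C_k1_{T_{k+1}^c}\|_\diamond\le3\tau$;
3. *every column of $1_SM_k=1_SE_k$ has norm at most $2\sigma^2$;*
4. $\|E_k\|\le4\eta^{-2}$ *and* $\|1_{S^c}E_k\|_\diamond\le2\tau$.

*Proof.* Fix a chain $T_1\subset\dots\subset T_k$ with $k\le\ell$ and increments of size at most $2\zeta$. It determines $\Pi_k$. In pass $i$ of (b), the matrix $\Gamma$ then depends only on $G_1,\dots,G_{i-1}$. Also $\|Y\|\le2\eta^{-2}$ and $\|Z\|\le\sqrt2$. Lemma 2.5, with $X'=\eta^2QY$ and $X=I$ or $X=Z$, gives
$$\|\widetilde M-QY\|_\diamond\le\tau,\qquad\|\widetilde C-C\|_\diamond\le\tau.\tag{3.1}$$
The logarithm of the number of chains is $\lesssim\zeta\ell\lesssim\eta^{-344}\sqrt N$. So with probability $1-o(1)$, (3.1) holds for all chains and passes at once, and all estimates in (c) are correct. Assume both.

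To see that (b) stops, consider
$$\Theta(\Gamma)=\|Q(I-\Gamma)\|_F^2+\eta^4\|\Gamma\|_F^2.$$
Suppose a pass has $r>\zeta\ge B$ defective columns. By (3.1), $\sum_hc_h^TC_h\ge\tau r$. The update therefore changes $\Theta$ by at most
$$-2\cdot\tfrac\tau4\cdot\tau r+4\big(\tfrac\tau4\big)^2r=-\tau^2r/4.$$
The truncation does not increase $\Theta$. Indeed, expand both Frobenius norms in the right singular vectors of $\Gamma$. A vector whose singular value exceeds $\eta^{-2}$ contributes more than 1 before truncation and at most 1 after it.

The range of $\Gamma$ stays inside that of $\Pi_k$, so $\Theta(\Gamma)\ge\Theta(0)-\operatorname{rank}\Pi_k\ge\Theta(0)-2d\zeta\ell$. There are thus at most $8d\ell\tau^{-2}+1\le\eta^{-65}$ passes.

Next, $\|1_SQY_k\|_F^2\lesssim\eta^{-4}|S|$. The number of columns with estimate above $\sigma^2$ is therefore $\lesssim\eta^{-4}\sigma^{-4}|S|$, hence at most $\zeta$. Together with $|S|\le\zeta$, this proves 1 by induction on $k$. Statement 3 follows from (c). Statements 2 and 4 follow from (3.1), which also shows that $M_k$ satisfies the requirements of the search in (d). ∎

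### 3.2. Determining the search directions

Let $W$ be the symmetric block-diagonal matrix that acts on the free and blocked vectors of this preparation as follows.

| blocks | free vectors | blocked vectors |
|---|---|---|
| $S$ | $\sigma$ | $\sigma^{-1}$ |
| $T_\ell\setminus S$ | $\eta$ | $\eta^{-1}$ |

On all other blocks $W$ is the identity. Then $(Wz)^*=W^{-1}z^*$.

Let $\bar Q$ project onto $(W\mathcal L)^\perp=W^{-1}\mathcal L^\perp$. Then $\bar Q(X^*)=(X-\bar QX)^*$. Computing $\bar QX$ takes two solves of the form (1.2), and it puts $W\bar QX$ and $W\bar Q(X^*)$ into $V$.

Put $M=[M_1,\dots,M_\ell]$, and define $\widehat M$ and $E$ likewise. A *test* is a vector $a\in(\mathbb R^{2n})^\ell$ that vanishes on $S$. Its entries are assigned to blocks in the obvious way. The vector $Ma$ is $Q$ times a known vector. Round $t=1,\dots,m$ has three steps.

**Step 1.** Let $\hat p_t$ be the center. Define the following objects.

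- $\mathcal X_t=\{p\in\mathcal C:\Phi(p)\le\Phi(\hat p_t)+\beta\}$, with $\mathcal C$ as at the start of the round.
- $R_t$ consists of the blocks outside $S$ of two kinds. The first kind has height above $4\eta^{16}\beta$ at one of $\hat p_1,\dots,\hat p_t,p_1,\dots,p_{t-1}$. In the second kind, the entries of $a_1'',\dots,a''_{t-1}$ have total absolute value at least 1.
- $H_t$ consists of the blocks outside $S$ with $|\hat p_t|_j>\eta^{-6}\beta$ and the blocks in $S$ with $|\hat p_t|_j>\sigma^{-2}\beta$.
- $O_t$ is the orthogonal projection onto the span of $a'_1,\dots,a'_{t-1}$.

Here $p_i,a_i',a_i''$ come from Steps 2 and 3 of earlier rounds. Compute $Q(\hat p_t-\bar v)$, and those columns of $Q$ in the blocks $H_t$ that are not yet known.

**Step 2.** Define the prediction
$$\pi_t(a,p)=(Ma)^T(p-\bar v)-\big(E(a-O_ta)\big)^T1_{H_t^c}(p-\hat p_t).\tag{3.2}$$
This function is known. Indeed, with $b=a-O_ta$ and $z=p-\hat p_t$ it equals
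$$(Ma)^T(\hat p_t-\bar v)+(MO_ta)^Tz+(Mb)^T1_{H_t}z+(\widehat Mb)^T1_{H_t^c}z.$$
Let $\mathcal A_t$ be the set of tests with $\|a\|\le1$ whose part outside $R_t$ has $\ell_1$-norm at most $\eta^{-9}$. Find a saddle point $(a_t,p_t)$ of
$$\nu_t=\min_{p\in\mathcal X_t}\max_{a\in\mathcal A_t}\pi_t(a,p).$$

**Step 3.** Split $a_t=a_t'+a_t''$ into its parts on and off $R_t$. Compute $Ma'_t$, $Ma''_t$ and $\bar QX_t$, where $X_t=W(p_t-\bar v)$.

Apart from the columns in Step 1, a round uses eight solves.

### 3.3. Increase of the proximity function during an inner iteration

Consider a completed inner iteration for which statements 1–4 of Lemma 3.1 hold and after which $\mathcal C\ne\emptyset$. Let $\hat p_{m+1}$ be the final center and put $R=R_{m+1}$. In Lemmas 3.2–3.4 we suppose that
$$\varphi\text{ increases by less than }m\beta/100\text{ during this inner iteration.}\tag{3.3}$$
This will lead to a contradiction.

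Call round $t$ *short* if $\hat p_{t+1}\in\mathcal X_t$. Call $t\ge3$ *regular* if rounds $t-2,t-1,t$ are short. By (3.3), at least $m/2$ values of $t$ are regular. A statement holds *typically* if it holds for all but $O(m/\log N)$ regular $t$. By Markov's inequality, a nonnegative quantity whose sum is $\lesssim m\gamma$ is typically $\lesssim\gamma$.

Let $\beta w_j$ be the largest height of block $j$ among $\hat p_0,\dots,\hat p_{m+1},p_1,\dots,p_m$. Lemma 2.2 and (3.3) give
$$\sum_j\Big(\sqrt{\beta w_j}-\sqrt{|\hat p_0|_j}\Big)^2\lesssim m\beta.$$
At most $\eta^{-9}m$ blocks of $R$ are of the second kind. Consequently,
$$|R|\lesssim\eta^{-16}m,\qquad\sum_{j\in R}w_j\lesssim m,\qquad\sum_{j\in S}w_j\lesssim\eta^{-150}m.\tag{3.4}$$
In particular $4d|R|\le B$.

Let $\Sigma$ act in block $j$ as $\sigma^4w_j$ on the blocked vectors of this preparation, and as $w_j$ on their orthogonal complement. By (3.4),
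$$\|\Sigma^{1/2}1_RW\|_F^2\lesssim m,\qquad\|\Sigma^{1/2}1_SW\|_F^2\lesssim\eta^{10}m.\tag{3.5}$$

Put $z_t=p_t-p_{t-1}$ and $y_t=1_{R_{t+1}\cup S}z_t$. If round $t-1$ is short, then applying (2.2) to $p_t-\hat p_t$, $\hat p_t-\hat p_{t-1}$ and $p_{t-1}-\hat p_{t-1}$ gives
$$\|\Sigma^{-1/2}y_t\|\lesssim\beta,\qquad\|z_t-y_t\|\lesssim\eta^8\beta.\tag{3.6}$$

Let $\rho_t$ be the distance of $X_t$ from the span of $X_1,\dots,X_{t-1}$.

**Lemma 3.2.** *The vectors $r_t=\bar QX_t/\|\bar QX_t\|$ are well defined and orthonormal. With $g_t=Wr_t\in\mathcal L^\perp$ we have $N\le\rho_t\,g_t^Tz_t$ for $t\ge2$. Typically, $\rho_t\lesssim\beta$ and $\|\bar QWy_t\|\lesssim\beta$.*

*Proof.* Since $p_t$ is a witness at the start of round $t$, the vector $X_t$ is orthogonal to $\bar QX_i$ and $\bar Q(X_i^*)$ for $i<t$. Hence $\bar QX_t$ is orthogonal to $X_i$, $X_i^*$ and $\bar QX_i$. By Lemma 2.1,
$$2N\le X_t^TX_t^*=2(\bar QX_t)^TX_t^*\le2\|\bar QX_t\|\rho_t.$$
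The same orthogonality gives $g_t^Tz_t=\|\bar QX_t\|\le\rho_t$.

Let $(o_t)$ be the Gram–Schmidt orthonormalization of $(X_t)$. If round $t-1$ is short, (3.6) gives
$$\rho_t=o_t^TWz_t\lesssim\beta\|\Sigma^{1/2}1_{R\cup S}Wo_t\|+\eta^7\beta.$$
By (2.4) and (3.5), both $\rho_t$ and $\rho_{t-1}$ are typically $\lesssim\beta$. Finally, $\|\bar QWy_t\|\lesssim\rho_t+\rho_{t-1}+\eta^7\beta$. ∎

So far we have only $N\lesssim\beta^2$, which corresponds to the usual exponent $1/2$. The next two lemmas gain a further factor $\eta$.

**Lemma 3.3.** *Let $(c_t)$ be tests with Bessel bound $\lesssim1$, such that $\|c_t\|\le1$ and $c_t$ is supported on $R_{t+1}$. Then typically $|(Mc_t)^Tz_t|\lesssim\eta^4\beta$.*

*Proof.* Put $\mathcal E=(\eta^{-3}1_R+\sigma^{-1}1_S)E$. By Lemma 3.1, any submatrix of $\mathcal E$ with at most $B$ columns from each stage has squared Frobenius norm
$$\lesssim\ell B(\eta^{-6}\tau^2+\sigma^2)\lesssim\eta^{33}m.\tag{3.7}$$

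Let round $t$ be short, and let $p$ be $p_t$ or $\hat p_{t+1}$. By (2.2), the parts of $p-\hat p_t$ on $R\setminus H_t$, on $S\setminus H_t$ and outside $R\cup S$ have norms $\lesssim\eta^{-3}\beta$, $\sigma^{-1}\beta$ and $\eta^8\beta$, respectively. Also $\|E\|\le4\eta^{-2}\sqrt\ell\lesssim\eta^{-4}$. So for every test $b$,
$$|(Eb)^T1_{H_t^c}(p-\hat p_t)|\lesssim\beta\big(\|\mathcal Eb\|+\eta^4\|b\|\big).\tag{3.8}$$

After Step 3 we have $(Ma_t)^T(\hat p_{t+1}-\bar v)=0$. Thus, in a short round,
$$\nu_t\le\pi_t(a_t,\hat p_{t+1})\lesssim\beta\big(\|\mathcal E(a_t'-O_ta_t')\|+\|\mathcal Ea_t''\|+\eta^4\big).$$
The vectors $a'_t-O_ta'_t$ are orthogonal, have norm at most 1 and are supported on $R$. By (2.4) and (3.7), $\sum_t\|\mathcal E(a_t'-O_ta_t')\|^2\lesssim\eta^{33}m$.

By the definition of $R_t$, the vector $\sum_t|a_t''|$ has entries at most 2, and their sum is at most $\eta^{-9}m\le B$. Hence $\sum_t\|\mathcal Ea_t''\|$ is at most twice the sum of the $B$ largest column norms of $\mathcal E$. By (3.7) this is $\lesssim\sqrt{B\eta^{33}m}\lesssim\eta^8m$. It follows that $\nu_t$ and $\nu_{t-1}$ are typically $\lesssim\eta^4\beta$.

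Typically $|R_{t+1}\setminus R_{t-1}|\lesssim\eta^{-16}$, by (3.4). Then the part of $c_t$ outside $R_{t-1}$ has $\ell_1$-norm $\lesssim\eta^{-8}$. For $i\in\{t-1,t\}$ we therefore have $\pm c_t\in\mathcal A_i$, and so $|\pi_i(c_t,p_i)|\le\nu_i$.

By Lemma 2.4(i), both sequences $(c_t-O_ic_t)$ have Bessel bound $\lesssim1$. They are supported on $R$. Now (3.2), (3.7) and (3.8) show that typically $|(Mc_t)^T(p_i-\bar v)|\lesssim\eta^4\beta$ for both values of $i$. Subtracting proves the lemma. ∎

**Lemma 3.4.** *There are tests $(c_t)$ as in Lemma 3.3 such that $u_t=g_t-2\eta^{-3}Mc_t$ typically satisfies $|u_t^Tz_t|\lesssim\eta\beta$.*

*Proof.* **Choice of the tests.** By (3.4) there is a stage $k$ with
$$\sum_{j\in R\cap(T_{k+1}\setminus T_k)}w_j\lesssim m/\ell\le\eta^4m.\tag{3.9}$$
Fix it, and drop the index $k$ from $\Gamma,Y,\Pi,C$. With $\nabla=\Pi QY-\eta^4\Gamma$, the upper and lower halves of $C$ are $\nabla$ and $\eta^2\Gamma^T\nabla$. Define
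$$F\alpha=(\eta^{-1}QY\alpha,\ \eta\Gamma\alpha,\ \eta\alpha),\qquad\phi_t=(\eta1_{S^c}g_t,\ \eta^{-1}\Pi g_t,\ 0).$$
By the definition of $W$, the sequence $(\phi_t)$ has Bessel bound $\sqrt2$.

Let $\alpha_t$ minimize $\|F\alpha-\phi_t\|$ over vectors $\alpha$ supported on $R_{t+1}\setminus T_{k+1}$. These subspaces increase with $t$. By Lemma 2.4(i), each of the sequences
$$(\eta^{-1}QY\alpha_t),\qquad(\eta\Gamma\alpha_t),\qquad(\eta\alpha_t)\tag{3.10}$$
has Bessel bound $\lesssim1$.

Let $c_t$ equal $\eta\alpha_t/2$ in stage $k$ and zero in the other stages. These tests satisfy the hypotheses of Lemma 3.3, and $u_t=g_t-\eta^{-2}QY\alpha_t$. The sequence $(1_{S^c}u_t)$ has Bessel bound $\lesssim\eta^{-1}$. From (2.4) and Lemma 3.1 we also get
$$\sum_t\|1_SQY\alpha_t\|^2\lesssim\eta^{-2}\sigma^4B\lesssim\sigma^2\eta^{141}m,\qquad\sum_t\|1_RC\alpha_t\|^2\lesssim\eta^{-2}\tau^2B\lesssim\eta^{41}m,\tag{3.11}$$
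where $1_R$ acts on both halves of $C$.

**Blocks of moderate height.** Let
$$H=\{j\in R:w_j>\eta^{-6}\}\cup\{j\in S:w_j>\sigma^{-2}\}.$$
By (3.4), $|H|\lesssim\eta^6m$. Put $I_t=(R_{t+1}\cup S)\setminus H$. We claim that
$$\sum_t\|\Sigma^{1/2}1_{I_t}u_t\|^2\lesssim\eta^2m.\tag{3.12}$$
By (2.4) and (3.4), a sequence with Bessel bound $b$ contributes $\lesssim b^2m$ to this sum on the blocks of $R$. We divide $I_t$ into four parts.

*Blocks in $S$.* By (3.5), $g_t$ contributes $\lesssim\eta^{10}m$. Since $w_j\le\sigma^{-2}$ here, (3.11) shows that $\eta^{-2}QY\alpha_t$ contributes $\lesssim\eta^{137}m$.

*Blocks in $T_k\setminus S$.* The blocked directions contribute $\lesssim\sigma^4\eta^{-2}m$. In the free directions,
$$\Pi u_t=\Pi g_t-\eta^2\Gamma\alpha_t-\eta^{-2}\nabla\alpha_t.$$
The first two terms have Bessel bound $\lesssim\eta$. Since $w_j\le\eta^{-6}$ here, (3.11) shows that the third contributes $\lesssim\eta^{31}m$.

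*Blocks in $T_{k+1}\setminus T_k$.* By (2.4) and (3.9), these contribute $\lesssim\eta^{-2}\eta^4m$.

*Blocks outside $T_{k+1}$.* Here the normal equations $F^T\phi_t=F^TF\alpha_t$ hold. Using $Qg_t=g_t$ and $\Pi\Gamma=\Gamma$, we compute
$$F^T\phi_t=g_t-Y^TQ1_Sg_t,\qquad F^TF=\eta^{-2}QY-\eta^{-2}\Gamma^T\nabla+\eta^2I.$$
On these blocks, therefore,
$$u_t=Y^TQ1_Sg_t-\eta^{-2}\Gamma^T\nabla\alpha_t+\eta^2\alpha_t.$$
The sequence $(g_t)$ has Bessel bound $\sigma^{-1}$, and the relevant rows of $Y^TQ1_S$ have norm at most $2\sigma^2$. So the first term contributes $\lesssim\sigma^2m$. The second contributes $\lesssim\eta^{-6-8+41}m$ by (3.11). The third has Bessel bound $\lesssim\eta$. This proves (3.12).

**The blocks in $H$.** Define $Jy=(\bar QWy,\ \Sigma^{-1/2}y)$. By (3.6) and Lemma 3.2, typically $\|Jy_t\|\lesssim\beta$.

Let $P_t$ project onto the range of $J1_{I_t}$, and let $U$ consist of the columns of $J$ in the blocks $H$. The eigenvalue condition of Lemma 2.4(ii) holds, because $I_t$ is disjoint from $H$, the matrix $\Sigma$ is block-diagonal with $\|\Sigma\|\le N$, and $\|J\|\le N$. Decompose $y_t=y_t^0+y_t^1$, with $y^0_t$ supported on $I_t$ and $Jy_t^0=P_tJy_t$. Then $Jy_t^1$ lies in the range of $(I-P_t)U$. Neither $Jy_t^0$ nor $Jy_t^1$ is longer than $Jy_t$.

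By (3.12), typically
$$|u_t^Ty_t^0|\le\|\Sigma^{1/2}1_{I_t}u_t\|\,\|Jy_t\|\lesssim\eta\beta.$$

Since $u_t\in\mathcal L^\perp$, we have $u_t^Ty_t^1=(W^{-1}u_t)^T\bar QWy_t^1$. Write
$$W^{-1}u_t=b_t-\eta^{-2}W^{-1}1_SQY\alpha_t,\qquad b_t=r_t-\eta^{-2}W^{-1}1_{S^c}QY\alpha_t.$$
By (3.10), $(b_t)$ has Bessel bound $\lesssim\eta^{-2}$. Lemma 2.4(ii) gives
$$\sum_t\|P_t'(b_t,0)\|^2\lesssim\eta^{-4}|H|\lesssim\eta^2m.$$
By (3.11), the squared norms of $W^{-1}u_t-b_t$ sum to $\lesssim\eta^{137}m$. Thus typically $|u_t^Ty_t^1|\lesssim\eta\beta$.

**The remaining blocks.** By (3.6), $|u_t^T(z_t-y_t)|\lesssim\eta^{-1}\eta^8\beta$. Adding the three estimates completes the proof. ∎

**Theorem 3.5.** *Suppose that statements 1–4 of Lemma 3.1 hold in an inner iteration. Then either $\mathcal C$ becomes empty, or $\varphi$ increases by at least $m\beta/100$.*

*Proof.* Otherwise (3.3) holds. Some regular $t$ satisfies the typical conclusions of Lemmas 3.2, 3.3 and 3.4 simultaneously. For this $t$,
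$$g_t^Tz_t=u_t^Tz_t+2\eta^{-3}(Mc_t)^Tz_t\lesssim\eta\beta.$$
Hence $N\le\rho_t\,g_t^Tz_t\lesssim\eta\beta^2=\eta^{1/3}N$, which is false for large $N$. ∎

### 3.4. Iteration bound

We now count all Newton solves, including those spent on sketches and preparations.

**Theorem 3.6.** *Fix $d$. Consider a SOCO problem with $N$ cones of dimension at most $d$, a starting pair in $\mathcal N(1)$, and $0<\epsilon\le N/2$. In exact arithmetic, there is a randomized algorithm that accesses $A$ only through* (1.2) *and returns a strictly feasible pair with $x^Ts\le\epsilon$. Its expected number of Newton solves is*
$$O\Big(N^{0.4999}\log\frac N\epsilon\Big),$$
*where the constant depends only on $d$. For LO, all scaling matrices are diagonal.*

*Proof.* If $N$ is bounded in terms of $d$, compute all columns of $Q$ in each outer iteration. Then $V=\mathcal L^\perp$. Since $z^Tz^*=0$ on $\mathcal L$, Lemma 2.1(ii) shows that $\mathcal C=\emptyset$.

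For large $N$ use the algorithm above. Consider one attempt at an outer iteration in which the event of Lemma 3.1 occurs. The first $\eta^{-150}$ inner iterations apply Lemma 2.3 at most $O(\eta^{-154})$ times. Since $\psi(t)\le|t|\log(1+|t|)$, every witness during this period satisfies
$$\Phi(p)\lesssim N+\sigma^{-4}\eta^{-154}N/\Lambda\lesssim N.$$
By Theorem 3.5, $\mathcal C$ becomes empty after $\lesssim N/(m\beta)\le\eta^{-150+1/3}$ inner iterations, which is within this period. The solves are counted as follows.

| purpose | number of solves, up to $\lesssim$ |
|---|---|
| sketches | $\eta^{-65}\kappa\lesssim\eta^3\sqrt N$ |
| Lemma 2.3 and the estimates in (c) | $\eta^{-154}\Lambda\sqrt\zeta\lesssim\eta^{26}\sqrt N$ |
| eight solves per round | $N/\beta$ |
| columns in Step 1 | $N/\beta$ |

For the last line, consider an inner iteration that increases $\varphi$ by $\Delta\varphi$ up to its last center. By Lemma 2.1 and (2.3),
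$$\Big|\bigcup_tH_t\Big|\lesssim\frac{\Delta\varphi}{\beta}+\frac{\sigma^2N}{\beta}\le\frac{\Delta\varphi}{\beta}+m.$$
Summing over the inner iterations gives the stated bound.

The total is $\lesssim N/\beta=N^{1/2-1/9900}$, which is below $N^{0.4999}$ for large $N$. So each attempt succeeds with probability at least $1/2$, and no attempt uses more than $N^{0.4999}$ solves.

Whenever $\mathcal C$ becomes empty, Lemma 2.1(i) yields a pair in $\mathcal N(\mu)$, whatever the random choices were. The dual vector $y$ is updated by the corresponding combination of the directions $\Delta y$. After $\lceil\log_2(2N/\epsilon)\rceil$ outer iterations we have $x^Ts\le2N\mu\le\epsilon$. ∎
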